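# Common Learning in Hierarchies

Claude

*Autonomous unpublished manuscript*

**Abstract** Several agents learn an unknown parameter while their actions affect one another's private signals. Which monitoring structures guarantee that the parameter becomes approximate common knowledge, whatever strategies are played? We answer this question for any number of agents and any finite monitoring structure in which no coalition is cut off from the rest. The guarantee holds exactly for *hierarchies*, in which information is shared within nested or disjoint groups and all other noise is independent. A parallel result about supports determines when sufficiently fast learning is enough. Where that condition fails, as on every connected but incomplete network, communication can destroy common learning under arbitrarily accurate private evidence. For two agents with full-support monitoring, we compute the critical speed of learning exactly.

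Keywords: Common learning, common belief, private monitoring, communication, hierarchies.

JEL Classification Numbers: C73, D82, D83.

## 1 Introduction

To act together on a fact, the members of a group must be confident of it, confident that the others are confident, and so on. Cripps, Ely, Mailath, and Samuelson (2008) call a parameter *commonly learned* when its true value eventually becomes approximate common knowledge in this sense. They prove that individual learning implies common learning when signals are finite and i.i.d. over time.

Cripps, Ely, Mailath, and Samuelson (2011) show that the implication can fail for hidden Markov signals. They restore it when there are public resets or well-separated signal distributions. They present their exogenous model as a step toward repeated games, in which signals depend on what the agents do.

This paper treats action-dependent signals, with any number of agents and arbitrary strategies. Section 3 shows that three agents can lose common learning through truthful, immediate, perfectly reliable reports made on a known schedule. The trouble is that two private conversations overlap.

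Section 4 contains the main results. A monitoring structure is *hierarchical* if all dependence among the agents' observations comes from information shared within nested or disjoint groups. Under irreducibility assumptions, every finite monitoring structure falls into one of three classes.

| Monitoring structure | Does individual learning imply common learning? |
|---|---|
| Hierarchical | Always, and with no loss of speed |
| Hierarchical support only | Yes if learning is fast, but not always if it is slow |
| Neither | No exponential speed of learning is enough |

Section 5 locates the boundary between fast and slow learning exactly, for two agents with full-support monitoring.

The positive results cover all strategies, and so all equilibria. The negative results construct particular strategies, which we do not require to be optimal for given payoffs. We do not classify reducible monitoring structures.

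The closest positive result is that of Basu, Chatterjee, Hoshino, and Tamuz (2020). They obtain common learning under every strategy profile for two agents with observed actions and conditionally independent signals, which is a hierarchy with one nontrivial group. The closest negative result is that of Steiner and Stewart (2011), where randomly delayed messages destroy common learning. Sugaya and Yamamoto (2020) construct particular equilibria with common learning. For exogenous signals, Frick, Iijima, and Ishii (2023) show that common learning is as fast as individual learning, and Rospuskova, Tamuz, and Zhang (2026) study observations from overlapping network neighborhoods.

Our failures of common learning descend from Rubinstein (1989), Halpern and Moses (1990), and the noisy clock of Cripps, Ely, Mailath, and Samuelson (2011). Techniques borrowed from other fields are credited where they are used.

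## 2 Common Learning

### 2.1 The Model

The agents are $N=\{1,\dots,n\}$, with $n\ge2$. A parameter $\theta$ is drawn from a finite set $\Theta$ according to a full-support prior. Each period $t=0,1,\dots$ has three steps.

1. Each agent $i$ chooses an action $a_i$ from a finite set $A_i$, possibly at random, as a function of her own history.
2. A signal profile $z$ is drawn from $\phi^\theta(\cdot\mid a)$, and agent $i$ sees $z_i$, an element of a finite set $Z_i$. We call $u_i=(a_i,z_i)$ her *observation*.
3. Each agent sees a finite-valued private draw. Its distribution may depend on $\theta$ and on her own history, and it is otherwise independent of everything else.

The draws represent outside evidence and private randomization. An *environment* specifies $\Theta$, the prior, the monitoring structures $\phi^\theta$, the draws, and the strategies, all of which are commonly known.

We fix the true parameter $\theta$ and write $\phi=\phi^\theta$. Let $P$ be the induced probability measure and $P^\theta$ its conditional on $\theta$. Histories of probability zero are ignored. At date $t$, that is, after $t$ periods, the private histories have distribution

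$$P^\theta(h_1,\dots,h_n)=\prod_i v_i(h_i)\prod_{s<t}\phi(z_s\mid a_s),\tag{1}$$

where $v_i$ collects the probabilities of agent $i$'s actions and draws.

### 2.2 Common Learning and Its Critical Speed

Let $B^q_t(F)$ be the event that every agent gives $F$ probability at least $q$ at date $t$. Let $C^q_t(F)=\bigcap_{k\ge1}[B^q_t]^k(F)$, and put

$$\delta_t(q)=\sum_i P^\theta\{P(\theta\mid h_i)<q\}.$$

**Definition 1** *The parameter $\theta$ is* individually learned *if $\delta_t(q)\to0$ for all $q<1$. It is* commonly learned *if $P^\theta(C^q_t(\theta))\to1$ for all $q<1$. The* speed *of learning is $\inf_{q<1}\liminf_t\,-t^{-1}\log\delta_t(q)$.*

The *critical speed* $\kappa(\phi)$ is the supremum of the speeds of all environments with $\phi^\theta=\phi$ in which $\theta$ is individually but not commonly learned. It is zero if there are none.

The negative results of Section 4 need only a very simple learning problem. In an environment with *coin evidence of accuracy* $\gamma\in(0,1)$, there are two equally likely parameters $\theta$ and $\theta'$, and $\phi^{\theta'}=\phi$. Apart from randomization, each agent's draws are i.i.d. $\pm1$ variables, with mean $\gamma$ under $\theta$ and $-\gamma$ under $\theta'$. Whatever the strategies,

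$$\delta_t(q)\le\sqrt{\tfrac q{1-q}}\sum_i\sum_{h_i}\sqrt{P^\theta(h_i)P^{\theta'}(h_i)}\le n\sqrt{\tfrac q{1-q}}\,(1-\gamma^2)^{t/2}.\tag{2}$$

The first step is Markov's inequality. The second holds because, by Cauchy–Schwarz, the inner sum can only increase when $h_i$ is replaced by agent $i$'s evidence alone. The speed is therefore positive, and it tends to infinity as $\gamma\to1$.

We say that *accuracy $\gamma$ can be defeated* if, for some strategies and some $q<1$, we have $\liminf_t P^\theta(C^q_t(\theta))=0$.

### 2.3 Evident Events and Ladders

An event $F$ is *$q$-evident* at date $t$ if $F\subset B^q_t(F)$. We establish common learning using the characterization of Monderer and Samet (1989).

**Proposition 1** *The event $C^q_t(\theta)$ is the largest $q$-evident event contained in $B^q_t(\theta)$.*

To refute common learning, we use an infection argument that tolerates rare errors. An agent *knows* an event if her history determines whether it occurs.

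**Lemma 1 (Ladders)** *Fix a date $t$, $\varepsilon\in(0,\frac12]$, and $\eta\ge0$. Let $G_0,\dots,G_M$ be events, with $G_m$ known to agent $i_m$. Suppose that $i_M$ gives $\theta$ probability at most $\frac12$ on $G_M$. Suppose also that, for $m<M$,*

$$P^\theta(E\cap G_{m+1})\ge2\varepsilon P^\theta(E)-\eta\quad\text{for every }E\subset G_m\text{ known to }i_m.\tag{3}$$

*Then $P^\theta(G_m\cap C^q_t(\theta))\le M\eta\,\varepsilon^{-M}$ for all $m$ and all $q\ge1/(1+\varepsilon)$.*

**Proof.** Let $F_i$ be the event that agent $i$ gives probability at least $q$ to each of $\theta$ and $C^q_t(\theta)$. By Proposition 1, $C^q_t(\theta)\subset F_j$ for all $j$. Hence on $F_i$ we have $P^\theta(F_j^c\mid h_i)\le(1-q)/q\le\varepsilon$.

Put $e_m=P^\theta(G_m\cap F_{i_m})$, so that $e_M=0$. Taking $E=G_m\cap F_{i_m}$ in (3) gives $2\varepsilon e_m-\eta\le e_{m+1}+\varepsilon e_m$. Thus $e_m\le(e_{m+1}+\eta)/\varepsilon$, and we iterate. ∎

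## 3 An Example with Overlapping Conversations

Three agents each privately toss a coin at the end of every period. The probability of heads is $\theta\in\{\frac14,\frac12\}$, with the two values equally likely. Without communication, the parameter is commonly learned.

Now let agent 3 report truthfully, in each period, whether she has yet seen a head. She reports to agent 1 in odd periods and to agent 2 in even periods.

Suppose $\theta=\frac12$, fix a date $t$, and let $K$ be the number of tails before her first head. For $s<t$, the recipient of the period-$s$ report knows the event $G_s=\{K\ge s\}$. On $G_s$, there are three possibilities for what he has learned by date $t$:

- He has learned that $K\ge s+2$.
- He has learned that $K\in\{s,s+1\}$.
- He has had no further report.

His conditional $P^\theta$-probability of $G_{s+1}$ is $1$, $\frac13$, or $\frac12$, respectively. On $G_t$, agent 3 has seen only tails and gives the truth probability at most $\frac12$.

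Lemma 1 applies with $\varepsilon=\frac16$ and $\eta=0$. Since $G_0$ is certain, the true parameter is never common $\frac67$-belief, at any date or after any history.

## 4 Hierarchies: A Structural Condition for Common Learning

### 4.1 Assumptions and Results

Our first assumption says that no coalition is cut off from the other agents.

**Assumption 1 (Irreducibility)** *For every nonempty $S\subsetneq N$, there are two action profiles, differing only in the action of one agent outside $S$, under which $(z_i)_{i\in S}$ has different distributions.*

The second, stronger assumption is its counterpart for supports. It holds under perfect monitoring and under public cheap talk, provided each agent has at least two actions. It also holds on connected networks whose links may lose messages.

**Assumption 2 (Support Irreducibility)** *The two profiles in Assumption 1 can be chosen so that the distributions have different supports.*

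A *hierarchy* is a family $\mathcal S$ of nonempty subsets of $N$, called groups, any two of which are nested or disjoint. We always include $N$ and the singletons. At most $n-1$ groups have more than one member.

**Definition 2** *A nonnegative function $\psi$ on a finite product $U_1\times\dots\times U_n$ is* hierarchical *if there are a hierarchy $\mathcal S$, weights $g_i:U_i\to[0,\infty)$, and labelling functions $\ell^S_i$ on $U_i$, for $i\in S\in\mathcal S$, such that*

$$\psi(u)=\prod_i g_i(u_i)\cdot\mathbf 1\{\ell^S_i(u_i)=\ell^S_j(u_j)\text{ for all }S\in\mathcal S\text{ and }i,j\in S\}.$$

The common label of $S$ is the information that its members share. We apply the definition to $\phi(z\mid a)$, viewed as a function of the observations. We say that $\phi$ has *hierarchical support* if $\mathbf 1\{\phi>0\}$ is hierarchical.

**Proposition 2** *Under Assumption 1, individual learning implies common learning in every environment with $\phi^\theta=\phi$ if and only if $\phi$ is hierarchical. More precisely:*

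(i) *If $\phi$ is hierarchical, then $1-P^\theta(C^q_t(\theta))\le c\,\delta_t(\sqrt q)$ at every date, where $c$ depends only on $n$ and $q$.*

(ii) *Otherwise, every sufficiently small accuracy $\gamma$ can be defeated, and so $\kappa(\phi)>0$.*

**Proposition 3** *Under Assumption 2, $\kappa(\phi)$ is finite if and only if $\phi$ has hierarchical support. More precisely:*

(i) *If $\phi$ has hierarchical support, then $\kappa(\phi)\le(n+1)\log(1/\phi_{\min})$, where $\phi_{\min}$ is its smallest positive value.*

(ii) *Otherwise, every accuracy $\gamma\in(0,1)$ can be defeated.*

Part (i) of each proposition holds without the irreducibility assumption. Both rest on the following property of hierarchies.

**Lemma 2** *Let $Q$ be a hierarchical probability distribution, and let $S$ be the smallest group containing distinct agents $i$ and $j$. Then $u_i$ and $u_j$ are independent conditional on the labels of the groups containing $S$.*

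**Proof.** Let $S'$ be the largest group with $i\in S'\subsetneq S$, so that $j\notin S'$. Every group lies inside $S'$, is disjoint from $S'$, or contains $S$. Fixing the labels of groups of the last kind restricts each agent's coordinate separately. The conditional distribution is therefore a function of $u_{S'}$ times a function of $u_{N\setminus S'}$. ∎

Lemma 2 gives a quick test. Suppose the support is hierarchical, and give it the uniform distribution. For any $i,j,k$, the smallest groups containing $\{k,i\}$ and $\{k,j\}$ are nested. Say the second is the larger. By Lemma 2, any event observed by both $k$ and $j$ is determined by labels that $i$ also observes. So *no agent can share one secret with $i$, hidden from $j$, and another with $j$, hidden from $i$*. Three applications follow.

- **Committees.** Suppose the agents are connected through committees, each with a reliable channel on which its members speak and listen, and there are no other signals. If any two committees are nested or disjoint, common learning follows from individual learning. Otherwise every accuracy can be defeated.
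- **Networks.** Suppose each agent has at least two actions and sees just her neighbors' actions in a connected graph. If the graph is complete, common learning follows from individual learning. Otherwise some agent has two nonadjacent neighbors, and every accuracy can be defeated.
- **Observed actions.** Suppose each agent has at least two actions, actions are public, and there are further private signals with full joint support. Then $\kappa$ is finite. It is zero exactly when these signals are independent across agents given the actions. Thus, when signals are correlated, even public conversation can destroy common learning.

### 4.2 Proof of Propositions 2 and 3: Hierarchies Suffice

Proposition 2(i) is the case $\Gamma=1$ of the next lemma. Proposition 3(i) follows by taking $\psi=\mathbf 1\{\phi>0\}$ and $\Gamma=1/\phi_{\min}$.

**Lemma 3** *If $\psi/\Gamma\le\phi\le\psi$ for some hierarchical $\psi$ and some $\Gamma\ge1$, then*

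$$1-P^\theta(C^q_t(\theta))\le\Big(1+\frac{2n}{1-\sqrt q}\Big)^{n-1}\,\Gamma^{(n+1)t}\,\delta_t(\sqrt q).$$

**Proof.** Replace $\phi$ by $\psi$ in (1) and normalize. This gives a hierarchical distribution $Q$ on profiles of histories, whose labels are the sequences of one-period labels. The density of $P^\theta$ with respect to $Q$ varies by a factor of at most $\Gamma^t$. Hence probabilities under the two measures, conditional or unconditional, differ by at most that factor.

*The event.* Put $\varepsilon=(1-\sqrt q)\Gamma^{-t}/(2n)$ and $E_{\{i\}}=\{P(\theta\mid h_i)<\sqrt q\}$. For a larger group $S$, let $\mathcal F_S$ be generated by the labels of the groups containing $S$. In order of size, define

$$E_S=\Big\{Q\Big(\bigcup_{S'\in\mathcal S,\ S'\subsetneq S}E_{S'}\,\Big|\,\mathcal F_S\Big)>\varepsilon\Big\}.$$

On the support of $Q$, every member of $S$ knows $E_S$. Let $E=\bigcup_SE_S$ and $F=\{\theta\}\setminus E$. Every agent gives $\theta$ probability at least $\sqrt q$ on $F$.

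*The event is $q$-evident.* Fix a profile outside $E$ and an agent $i$. She knows that $E_{S'}$ fails for each group $S'$ containing her. If $i\notin S'$, choose $j\in S'$ and let $S$ be the smallest group containing $i$ and $j$. Then $S'\subsetneq S$, and Lemma 2 gives

$$Q(E_{S'}\mid h_i)=Q(E_{S'}\mid\mathcal F_S)\le\varepsilon.$$

There are fewer than $2n$ groups, so $P^\theta(E\mid h_i)\le2n\varepsilon\Gamma^t=1-\sqrt q$. Hence $P(F\mid h_i)\ge q$.

*The event is likely.* The union of the singleton events has $Q$-probability at most $\Gamma^t\delta_t(\sqrt q)$. Add the other events in order of size. By Markov's inequality, each multiplies the $Q$-probability of the union by at most $1+1/\varepsilon$. Thus $P^\theta(E)\le\Gamma^{2t}(1+1/\varepsilon)^{n-1}\delta_t(\sqrt q)$, and Proposition 1 completes the proof. ∎

### 4.3 Proof of Propositions 2 and 3: Finding a Defect

A monitoring structure can fail to be hierarchical in ways that involve many agents. Three signals may, for example, be pairwise independent and yet always have an even sum. We show that every failure becomes visible between two agents, in two periods, once the remaining agents filter the data.

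Let $\mu$ be the distribution of the observation profile when all agents randomize uniformly. It is a constant multiple of $\phi$. Under $\mu\otimes\mu$, the distribution for two independent periods, agent $i$'s coordinate $x_i$ is a pair of observations. A *table* is a matrix

$$M(x_i,x_j)=\sum_{(x_l)_{l\ne i,j}}(\mu\otimes\mu)(x)\prod_{l\ne i,j}f_l(x_l),$$

where $i\ne j$ and each *filter* $f_l$ takes values in $[0,1]$. We interpret $f_l(x_l)$ as the probability that agent $l$ approves her data.

Call $\mu$ *rectangular* if, in every table, any two rows whose supports meet have the same support. Call it *balanced* if any two such rows are proportional. Balance implies rectangularity. Both properties pass to the analogous one-period tables $M$, since $M\otimes M$ is a table. Conditions of this kind occur in counting complexity (Dyer and Richerby, 2013), from which we take the names, and in secure computation (Kilian, 2000).

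**Lemma 4** *If $\mu$ is rectangular, its support is hierarchical. If $\mu$ is balanced, it is hierarchical.*

**Proof.** Suppose $\mu$ is rectangular, and let $R$ be its support. Let $\mathcal U_i$ be the algebra of subsets of $R$ determined by $u_i$, and put $\mathcal C_{ij}=\mathcal U_i\cap\mathcal U_j$. For $i\neq j$, the projection of $R$ on coordinates $(i,j)$ is a union of rectangles that share no rows or columns. These rectangles correspond to the atoms of $\mathcal C_{ij}$.

*Step 1: For each $k$, the algebras $\mathcal C_{k1},\dots,\mathcal C_{kn}$ form a chain under inclusion.* Otherwise there are distinct $i,j,k$ and events $E\in\mathcal C_{ki}\setminus\mathcal U_j$ and $E'\in\mathcal C_{kj}\setminus\mathcal U_i$.

The event $E$ splits the rows of some $(i,j)$-rectangle. That rectangle therefore has a column $y$ and rows $x^0,x^1$, with $E$ holding at $x^1$ but not at $x^0$. Likewise, some rectangle has a row $x$ and columns $y^0,y^1$, with $E'$ holding at $y^1$ but not at $y^0$.

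Let agent $k$ reject exactly when $E$ holds in the first period and $E'$ in the second. Let all other filters equal one. For $s,s'\in\{0,1\}$, the entry in row $(x^s,x)$ and column $(y,y^{s'})$ is zero exactly when $s=s'=1$. This contradicts rectangularity.

*Step 2: The groups and labels.* For $i\ne j$, let $S_{ij}=\{l:\mathcal C_{ij}\subset\mathcal U_l\}$. If $k\in S_{ij}$, then $S_{ij}=\{l:\mathcal C_{ij}\subset\mathcal C_{kl}\}$, which is an upper set in the chain of Step 1. Two such groups with a common member are therefore nested. Adding $N$ and the singletons gives a hierarchy.

Let the label of a group $S$ be the atom of $\bigcap_{l\in S}\mathcal U_l$. For $S=S_{ij}$, this algebra is $\mathcal C_{ij}$.

*Step 3: The labels determine the support.* Labels agree on $R$. Conversely, let $u$ be a profile whose labels agree and each of whose coordinates occurs in $R$. Every pair $(u_i,u_j)$ then lies in an $(i,j)$-rectangle, and so occurs in $R$.

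Suppose $u\notin R$. Take a minimal set $S$ such that $u_S$ does not occur in $R$. It contains three distinct agents $i,j,k$. By minimality, for each $l\in\{i,j,k\}$ there is $u_l'\ne u_l$ such that $(u'_l,u_{S\setminus\{l\}})$ occurs in $R$.

Let each $l\in S\setminus\{i,j,k\}$ approve only $(u_l,u_l)$, and let agents outside $S$ approve everything. Let $k$ approve exactly $(u_k,u_k)$, $(u_k,u_k')$, and $(u_k',u_k)$. The following array shows, for three entries of the resulting table, observations of agent $k$ that make the entry positive:

$$\begin{array}{c|cc} &(u_j,u_j)&(u'_j,u_j)\\\hline (u_i,u_i)&\text{none}&(u_k,u'_k)\\ (u_i,u'_i)&(u'_k,u_k)&(u_k,u_k)\end{array}$$

The upper left entry is zero, because one of the two periods would have to agree with $u$ on all of $S$. This contradicts rectangularity, so $u\in R$. Taking $g_i$ to be the indicator that $u_i$ occurs in $R$ proves the first claim.

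*Step 4: The weights.* It remains to show that a balanced $\mu$ equals a product $\prod_i g_i(u_i)$ on $R$. We use induction on $n$, the case $n=1$ being trivial.

Each agent's observation determines the atom of $\bigcap_l\mathcal U_l$, and conditioning on an atom preserves balance. We may therefore choose the weights atom by atom, and assume that this algebra is trivial. By Step 1, the set

$$S=\{1\}\cup\{k:\mathcal C_{1k}\text{ is nontrivial}\}$$

is then a proper subset of $N$.

If $k\in S$ and $l\notin S$, then $\mathcal C_{kl}$ is trivial. This is immediate for $k=1$. For $k\ne1$, the algebras $\mathcal C_{k1}$ and $\mathcal C_{kl}$ are nested, the first is nontrivial, and their intersection lies in the trivial algebra $\mathcal C_{1l}$.

For such $k$ and $l$, every one-period $(k,l)$-table with strictly positive filters is supported on a single rectangle. By balance it has rank one. Hence $u_k$ and $u_l$ are independent under every distribution proportional to $\mu(u)\exp\sum_i\xi_i(u_i)$. Put

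$$\Lambda(\xi)=\log\sum_u\mu(u)\exp\sum_i\xi_i(u_i).$$

The mixed derivative of $\Lambda$ in $\xi_k(u_k)$ and $\xi_l(u_l)$ is a covariance under that distribution, and so it vanishes everywhere. Thus $\Lambda(\xi)=\Lambda(\xi_S,0)+\Lambda(0,\xi_{N\setminus S})$, which says that $u_S$ and $u_{N\setminus S}$ are independent under $\mu$.

Both marginals are balanced, since their tables are tables of $\mu$. The induction hypothesis applies to each. ∎

### 4.4 Proof of Propositions 2 and 3: From a Defect to a Ladder

We now use a defective table to build a noisy clock. One agent sets the clock and another reads it imperfectly. Its highest setting is used only when the first agent's evidence is misleading.

#### 4.4.1 Preliminary Considerations

The next three lemmas are proved in Appendix A.1. We write $H(\cdot\|\cdot)$ for relative entropy, which may be infinite.

**Lemma 5 (Clocks)** *Let $W^1$ and $W^0$ be distributions on a finite set whose supports meet. Let $\lambda\in(0,1)$ satisfy $\log(1/\lambda)<H(W^1\|W^0)$. Let $K\in\{0,\dots,L\}$ have $\Pr(K\ge k)=\lambda^k$. Given $K$, let $w_1,\dots,w_L$ be independent, with $w_s\sim W^1$ for $s\le K$ and $w_s\sim W^0$ for $s>K$. Write $\pi(\cdot\mid w)$ for the posterior on $K$. There is $\varepsilon_0\in(0,1)$, independent of $L$, such that*

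$$\Pr\big(\pi(k+1\mid w)\ge\varepsilon_0\,\big|\,K=k\big)\ge\varepsilon_0\qquad(0\le k<L).$$

**Lemma 6 (Transmission)** *Under Assumption 1, there is a constant $c$ such that, for each $b\ge1$, any agent can send a $b$-bit message to any other by a protocol of fixed length at most $cb$. Actions in the protocol depend only on the message and on signals received during it. The recipient either names a message or declares failure. Whichever message is sent, he names it with probability at least $1-2^{-b}$. Under Assumption 2, the protocol can be chosen so that he never names a wrong message.*

The sender need not know whether a transmission succeeded. We handle this with a form of the critical path result of Kajii and Morris (1997).

**Lemma 7** *Let $(o_1,o_2)$ be finite-valued, with $\Pr(o_2\in E)\ge1-\zeta$. There are sets $V_1$ and $V_2\subset E$ such that $\Pr(V_1\times V_2)\ge1-2\zeta$ and $\Pr(o_j\in V_j\mid o_i)\ge\frac14$ for all $o_i\in V_i$, where $\{i,j\}=\{1,2\}$.*

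#### 4.4.2 The Strategies

Suppose $\phi$ is not hierarchical. By Lemma 4, some table has two rows $x,x'$ that are not proportional but whose supports meet. Number the agents so that rows belong to agent 1 and columns to agent 2. Normalize the two rows to distributions $\nu,\nu'$, and set

$$W^1=\nu\otimes\nu',\qquad W^0=\nu'\otimes\nu.$$

These distributions differ, and their supports meet. If the support of $\phi$ is not hierarchical, we can choose $\nu$ and $\nu'$ with different supports, and then $H(W^1\|W^0)=\infty$.

A *trial* is four periods of uniform randomization, regarded as two samples from $\mu\otimes\mu$. Each agent $l\ge3$ independently approves each sample with the probability given by her filter. The trial is *usable* if both samples receive every approval and agent 1's data are $x$ and $x'$, in either order. Fix an integer $J$ with $J\Pr(\text{usable})>1$.

The agents have coin evidence of accuracy $\gamma$. Play is divided into stages, each described by integers $T$ and $L$. The constants $\lambda\in(0,1)$ and $d\in(0,1]$ are chosen in Section 4.4.4. A stage runs as follows.

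1. The agents play fixed actions for $T$ periods. Let $D$ be the event that agent 1's evidence in these periods sums to at most $-dT$. Using this evidence and private randomization, she selects $K\in\{0,\dots,L\}$ so that $P^\theta(K\ge k)=\lambda^k$ and $K=L$ only on $D$. This is possible provided that
$$\lambda^L\le P^\theta(D).\tag{4}$$
2. The agents conduct $JL$ trials. Each agent $l\ge3$ then sends her list of approvals to agent 1.
3. Agent 1 sends a message $m$ to agent 2. It is blank if she declared a failure or found fewer than $L$ usable trials. Otherwise it identifies the first $L$ usable trials and says, for each, whether to swap the two samples. She chooses the swaps so that her own data in the $s$th of these trials read $(x,x')$ if $s\le K$ and $(x',x)$ if $s>K$.

The last step combines von Neumann's (1951) pairing device with Maurer's (1993) conversion of correlated data into a noisy channel.

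Messages are padded to $b\ge2JL$ bits, with $b/L$ a fixed integer, and are sent using Lemma 6. Steps 2 and 3 then take at most $c_1L$ periods, where $c_1$ depends only on $\phi$ and $b/L$.

Set $L=\lfloor dT/(2c_1)\rfloor$. Let $T$ start large and grow so quickly that all earlier stages together last at most $dT/2$ periods. When $K=L$, agent 1's total evidence at the end of the stage is therefore nonpositive. No other agent acts on his evidence, so her posterior depends only on her own. It gives $\theta$ probability at most $\frac12$.

#### 4.4.3 The Ladder

Let $o_1,o_2$ be the observations of agents 1 and 2 during the final transmission. Given $m$, they are independent of everything earlier. Apply Lemma 7 to their distribution given $m$, with $E$ the event that agent 2 names $m$. Call the resulting sets $V_1^m$ and $V_2^m$.

If agent 2 names a nonblank message, let $w$ be his data from the $L$ identified trials, swapped as instructed. Malformed messages count as blank. Define

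$$X_k=\{K=k,\ m\text{ is not blank},\ o_1\in V^m_1\},$$

$$Y_k=\{\text{agent 2 names a nonblank }\hat m,\ o_2\in V^{\hat m}_2,\ \pi(k\mid w)\ge\varepsilon_0\}.$$

Agent 1 knows $X_k$, and agent 2 knows $Y_k$. The ladder is $X_0,Y_1,X_1,\dots,Y_L,X_L$.

Consider first an ideal version of the stage, in which a recipient who names a wrong message is warned and declares failure instead. Work under $P^\theta$, and condition on the approval lists and on a nonblank $m$.

Which trials are usable is independent of $K$. In a usable trial, the two orders of $x$ and $x'$ are equally likely, so the swaps are also independent of $K$. Given $K$ and the swaps, $w$ has the distribution in Lemma 5, and this remains true given agent 1's whole history. The transmissions depend only on the messages. Agent 2's other data are independent of $(K,w)$. His posterior on $K$ is therefore $\pi(\cdot\mid w)$.

Lemmas 5 and 7 now give, in the ideal stage,

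$$P^\theta(Y_{k+1}\mid h_1)\ge\varepsilon_0/4\ \text{ on }X_k\ (k<L),\qquad P^\theta(X_k\mid h_2)\ge\varepsilon_0/4\ \text{ on }Y_k.$$

The actual and ideal stages can be coupled to coincide unless someone names a wrong message. Let $\eta_0$ be the probability of that event. Then (3) holds in the actual stage with $\varepsilon=\varepsilon_0/8$ and $\eta=2\eta_0$.

By the law of large numbers and Lemmas 6 and 7, $P^\theta(\bigcup_kX_k)\to1$ as the stages progress. With $q=1/(1+\varepsilon)$, Lemma 1 gives, at the end $t$ of a stage,

$$P^\theta(C^q_t(\theta))\le o(1)+4L(L+1)\,\eta_0\,\varepsilon^{-2L}.\tag{5}$$

#### 4.4.4 The Constants

*Proposition 2(ii).* Fix $\lambda$ with $\log(1/\lambda)<H(W^1\|W^0)$. This determines $\varepsilon$. Choose $b/L$ so that $2^{-b}\le\varepsilon^{3L}$, which determines $c_1$. Then $\eta_0\le n\varepsilon^{3L}$, so the right side of (5) tends to zero.

Take $d=2\gamma$, with $\gamma^2<\frac1{10}$. By Stirling's formula, $-T^{-1}\log P^\theta(D)$ converges to the relative entropy of Bernoulli$(\frac12-\gamma)$ with respect to Bernoulli$(\frac{1+\gamma}2)$. This is at most their chi-squared divergence, $9\gamma^2/(1-\gamma^2)<10\gamma^2$. Since $L=\lfloor\gamma T/c_1\rfloor$, condition (4) holds for large $T$ whenever also $10\gamma<\log(1/\lambda)/c_1$. Every sufficiently small $\gamma$ is therefore defeated, and (2) gives $\kappa(\phi)>0$.

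*Proposition 3(ii).* Under Assumption 2, we have $\eta_0=0$. Take $b=2JL$, which fixes $c_1$ before $\lambda$ is chosen. Since $H(W^1\|W^0)=\infty$, Lemma 5 allows every $\lambda$.

Given any $\gamma\in(0,1)$, take $d=1$ and $\lambda=(\frac{1-\gamma}2)^{3c_1}$. Then $P^\theta(D)=(\frac{1-\gamma}2)^T$, so (4) holds for large $T$. By (5), $\gamma$ is defeated. Letting $\gamma\to1$ in (2) gives $\kappa(\phi)=\infty$. ∎

## 5 Speed: An Exact Threshold for Common Learning

Suppose $\phi$ has full support and is irreducible. Its support is hierarchical. But $\phi$ itself is not, since it would then be a product $\prod_ig_i(u_i)$, contradicting irreducibility. Hence $0<\kappa(\phi)<\infty$. For two agents we can compute this number.

Given action profiles $a,a'$ and a distribution $\nu$ on $Z_1\times Z_2$, form the triple

$$e_0=H(\nu\,\|\,\phi(\cdot\mid a)),\qquad e_1=H(\nu_1\,\|\,\phi_1(\cdot\mid a_1,a'_2)),\qquad e_2=H(\nu_2\,\|\,\phi_2(\cdot\mid a'_1,a_2)),$$

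where subscripts on $\nu$ and $\phi$ denote marginals. Let $\mathcal E$ be the convex hull of all such triples. It is compact.

**Proposition 4** *If $n=2$ and $\phi$ has full support and satisfies Assumption 1, then*

$$\kappa(\phi)=\max\{e_1+e_2-e_0:\ e\in\mathcal E,\ e_1\ge e_0,\ e_2\ge e_0\}.\tag{6}$$

*If the speed exceeds this value, then for each $q<1$ and all large $t$ we have $1-P^\theta(C^q_t(\theta))\le2\delta_t(\sqrt q)$. For each $r<\kappa(\phi)$, there are an environment with speed above $r$ and a $q<1$ such that $P^\theta(C^q_t(\theta))=0$ at every date.*

The proof is in Appendix A.2. To interpret (6), think of $a$ as the behavior of agents who have not yet learned, and $a'$ as that of agents who have. Signal frequencies $\nu$ have exponential cost $e_0$ when both agents are uninformed. Agent $i$ could instead explain her signals by an informed opponent, at cost $e_i$. The constraints leave room for each uninformed agent to suspect that the other is also uninformed. The objective measures how rare this mutual suspicion can be.

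For example, suppose each agent sees the other's binary action, flipped independently with probability $\zeta\in(0,\frac13]$. Then

$$\kappa=2\log\frac{1-\zeta}\zeta.$$

For the upper bound, $e_i\le H(\nu_i\|\phi_i(\cdot\mid a))+\log\frac{1-\zeta}\zeta$, and the two entropies on the right sum to at most $e_0$. The bound is attained when $a'$ reverses both actions and $\nu$ puts all its mass on correct signals.

The critical speed also gives a counterpart, for arbitrary strategies, to the convex hull condition of Cripps, Ely, Mailath, and Samuelson (2011, Section 5.2). For each $i$ and $a_i$, take the convex hull of agent $i$'s signal distributions as the other actions vary. Suppose that $\sum_{z_i}\sqrt{\psi(z_i)\psi'(z_i)}\le e^{-r}$ whenever $\psi$ lies in such a hull under $\theta$ and $\psi'$ lies in the corresponding hull under another parameter. Markov's inequality as in (2), with the sum bounded one period at a time, shows that the speed is at least $r$. If $r>\kappa(\phi)$, common learning follows under every strategy profile.

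## A Appendix: Proofs

### A.1 Clocks and Transmissions

**Proof of Lemma 5.** Write $\pi_k=\Pr(K=k)$, so that $\pi_l/\pi_k\le\lambda^{l-k}/(1-\lambda)$. Given $K=k$, almost surely

$$\frac1{\pi(k\mid w)}=1+\sum_{l<k}\frac{\pi_l}{\pi_k}\prod_{s=l+1}^k\frac{W^0(w_s)}{W^1(w_s)}+\sum_{l>k}\frac{\pi_l}{\pi_k}\prod_{s=k+1}^l\frac{W^1(w_s)}{W^0(w_s)}.$$

The second sum has mean at most $1/(1-\lambda)$.

For the first sum, choose $\alpha\in(0,1)$ such that $\rho=E_{W^1}[(W^0/(\lambda W^1))^\alpha]<1$. Any small $\alpha$ will do. If the relative entropy is finite, the derivative at $\alpha=0$ is $\log(1/\lambda)-H(W^1\|W^0)<0$. If it is infinite, the limit as $\alpha\downarrow0$ is $W^1\{W^0>0\}<1$. By subadditivity of $y\mapsto y^\alpha$, the first sum has $\alpha$th moment at most $(1-\lambda)^{-\alpha}/(1-\rho)$.

Let $\omega=\sum\min\{W^0,W^1\}>0$. By Markov's inequality, there is $\varepsilon_0\in(0,\omega/2]$, independent of $k$ and $L$, with

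$$\Pr(\pi(k\mid w)\ge\varepsilon_0\mid K=k)\ge1-\omega/2.$$

Apply this with $k+1$ in place of $k$. The distributions of $w$ under $K=k$ and $K=k+1$ are at total variation distance $1-\omega$. So the event $\{\pi(k+1\mid w)\ge\varepsilon_0\}$ has probability at least $\omega/2$ under $K=k$. ∎

**Proof of Lemma 6.** For $\tau\ge45b$, there are $2^b$ binary words of length $\tau$ such that, for each ordered pair of distinct words, the first has a 1 and the second a 0 in at least $\tau/8$ places. Indeed, by Hoeffding's inequality, uniformly random words fail with probability at most $4^be^{-\tau/32}<1$.

Fix a recipient $j$. Let $S$ consist of $j$ and all agents who can send to $j$ as the lemma requires, for some constant $c$. Suppose $S\ne N$. Assumption 1 supplies $k\notin S$ and two action profiles, labelled 0 and 1, that differ only in $k$'s action and give different distributions $p^0,p^1$ of $z_S$. Agent $k$ plays the word for her message, while the others hold their actions fixed.

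Consider a decoder who sees the string of $z_S$. By Markov's inequality for the square root of the likelihood ratio, a given wrong word is at least as likely as the true one with probability at most $(\sum\sqrt{p^0p^1})^{\tau/8}$. The decoder names a most likely word.

Under Assumption 2, label the profiles so that some $z_S$ has probability $p>0$ under 1 and is impossible under 0. A given wrong word then remains possible with probability at most $(1-p)^{\tau/8}$. In this case the decoder names a word only if it is the only possible one, and so is never wrong.

In either case, taking $\tau$ to be a large multiple of $b$ makes decoding succeed with probability at least $1-2^{-b-1}$. Each other member of $S$ now sends her signal string to $j$, padded to at least $b+n$ bits. Agent $j$ declares failure if any of these transmissions does, and otherwise decodes.

The total length is linear in $b$. The probability of not naming the right message is at most $2^{-b-1}+(n-1)2^{-b-n}\le2^{-b}$. Under Assumption 2, no wrong message is ever named. Hence $k\in S$, a contradiction. ∎

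**Proof of Lemma 7.** We maximize a potential, in the manner of Morris and Ui (2005). Choose $V_1$ and $V_2\subset E$ to maximize

$$\Pr(V_1\times V_2)-\tfrac14\Pr(o_1\in V_1)-\tfrac14\Pr(o_2\in V_2).$$

Removing one point from either set cannot raise this quantity, which gives the conditional bounds. The maximum is at most $\frac12\Pr(V_1\times V_2)$. It is at least $\frac12-\frac34\zeta$, as we see by taking $V_1$ to be everything and $V_2=E$. ∎

### A.2 The Critical Speed: Proof of Proposition 4

Let $\kappa^*$ be the right side of (6), and let $\{i,j\}=\{1,2\}$.

#### A.2.1 Learning Above the Threshold

Fix $r$ strictly between $\kappa^*$ and the speed of learning. By compactness, for large $M$,

$$\max_{e\in\mathcal E}\ \min_{x\in[0,M]^2}\big[e_1+e_2-e_0+x_1(e_1-e_0)+x_2(e_2-e_0)\big]<r.$$

By the minimax theorem, a single $x$ works for all $e$. Put $\beta=1/(1+x_1+x_2)$ and $\alpha_i=(1+x_i)\beta$. Then $0<\alpha_i\le1$, $\alpha_1+\alpha_2=1+\beta$, and

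$$\alpha_1e_1+\alpha_2e_2\le e_0+\beta r\quad\text{on }\mathcal E.\tag{7}$$

We extend (7) to whole histories. The argument adapts the tensorization of hypercontractivity (Ahlswede and Gács, 1976). Beigi and Gohari (2015) establish that property for adaptive play when neither agent can affect the other's signal distribution. We claim that every distribution $Q\ll P^\theta$ on date-$t$ histories satisfies

$$\alpha_1H(Q_1\|P_1^\theta)+\alpha_2H(Q_2\|P_2^\theta)\le H(Q\|P^\theta)+\beta rt.\tag{8}$$

Apply the chain rule over the three steps of each period. Suppose a step extends the joint history $h$ by $y=(y_1,y_2)$. Its contribution to $H(Q\|P^\theta)$ is $E_QH(Q(y\mid h)\|P^\theta(y\mid h))$. By convexity, its contribution to $H(Q_i\|P_i^\theta)$ is at most $E_QH(Q(y_i\mid h)\|P^\theta(y_i\mid h_i))$.

At an action or draw step, $P^\theta(y\mid h)$ is the product of the $P^\theta(y_i\mid h_i)$. The two individual contributions therefore sum to at most the joint one, which suffices because $\alpha_i\le1$.

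At a signal step, $P^\theta(y_i\mid h_i)$ is a mixture over $a'_j$ of $\phi_i(\cdot\mid a_i,a'_j)$. By convexity, replacing the mixture by its worst component can only increase the relative entropy. Then (7) applies with $\nu=Q(y\mid h)$. Summing over steps proves (8).

Let $E_i$ be an event known to agent $i$. Taking $Q=P^\theta(\cdot\mid E_1\cap E_2)$ in (8), and using $H(Q_i\|P_i^\theta)\ge-\log P^\theta(E_i)$, gives

$$P^\theta(E_1\cap E_2)\le e^{\beta rt}P^\theta(E_1)^{\alpha_1}P^\theta(E_2)^{\alpha_2}.\tag{9}$$

Now put $\varepsilon=1-\sqrt q$ and $\delta=\delta_t(\sqrt q)$. Define

$$I^0_i=\{P(\theta\mid h_i)<\sqrt q\},\qquad I^{k+1}_i=I^k_i\cup\{P^\theta(I^k_j\mid h_i)>\varepsilon\},$$

and let $\sigma_k=P^\theta(I_1^k)+P^\theta(I_2^k)$. Markov's inequality gives $\sigma_{k+1}\le(1+1/\varepsilon)\sigma_k$. Each history in $I^k_i\setminus I^0_i$ gives $I^k_j$ probability above $\varepsilon$, so (9) yields

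$$\sigma_k\le\delta+\tfrac2\varepsilon P^\theta(I^k_1\cap I^k_2)\le\delta+\tfrac2\varepsilon(e^{rt}\sigma_k)^\beta\sigma_k.$$

Since $e^{rt}\delta\to0$, for large $t$ we have $\frac2\varepsilon\big(e^{rt}(2+2/\varepsilon)\delta\big)^\beta\le\frac12$. Thus $\sigma_k\le2\delta$ implies $\sigma_{k+1}\le\delta+\sigma_{k+1}/2$. By induction, $\sigma_k\le2\delta$ for all $k$.

The sets stabilize at some $I_1,I_2$. The event $\{\theta\}\setminus(I_1\cup I_2)$ is $q$-evident, lies in $B^q_t(\theta)$, and has $P^\theta$-probability at least $1-2\delta$.

#### A.2.2 Failure Below the Threshold

*The strategies.* By Assumption 1, $\mathcal E$ contains a point with $e_0=0$ and $e_1,e_2>0$, obtained by averaging two triples with $\nu=\phi(\cdot\mid a)$. Fix $r\in(0,\kappa^*)$. Mixing that point with a maximizer gives $e\in\mathcal E$ with $e_1,e_2>e_0$ and $e_1+e_2-e_0>r$.

Write $e$ as a finite convex combination of triples generated by $(a^k,a'^k,\nu^k)$. By continuity, we may take the weights and the $\nu^k$ to be rational. Divide time into blocks of length $\tau$, and divide each block into segments in proportion to the weights. Choose $\tau$ so that $\nu^k$ is a possible empirical distribution in segment $k$.

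Each agent starts *active* and may permanently *retire* at the end of a block. In segment $k$, agent $i$ plays $a^k_i$ if active and $a'^k_i$ if retired.

Let $V_i$ be the set of her signal strings for one block that have empirical distribution $\nu^k_i$ in each segment $k$. Let $p_0$ be the probability of $V_1\times V_2$ when both agents are active. Let $p_i$ be the probability of $V_i$ when only $i$ is active. The standard bounds on type classes (Cover and Thomas, 1991, Section 12.1) give

$$p_0\ge e^{-\tau e_0-o(\tau)},\qquad p_i\le e^{-\tau e_i}.$$

For large $\tau$, therefore, $p_i\le p_0/4$ and $\lambda:=4p_1p_2/p_0<e^{-\tau r}$.

An active agent $j$ whose string lies in $V_j$ stays active with probability $2p_i/p_0$. In all other cases she retires. Two active agents thus both survive a block with probability $\lambda$.

There are two equally likely parameters, with the same monitoring structure. An agent's private draw reveals the parameter when she retires, and she has no other evidence. Behavior never depends on the parameter, so an active agent's posterior is $\frac12$.

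*The ladder.* Fix $t$, let $L=\lfloor t/\tau\rfloor$, and let $K_i\le L$ be the number of blocks that agent $i$ has survived. Fix $m<L$ and a history $h_i$ with $K_i\ge m$.

Up to a factor independent of $k$, the probability $P^\theta(h_i,K_j=k)$ is a product over blocks, including any incomplete final block. Each factor is the probability of $i$'s string together with $j$'s fate in that block. By full support, all these factors lie in $[c_0,1]$, for some $c_0>0$ independent of $t$.

All strings in $V_i$ are permutations of one another within segments. So in each of the first $m$ blocks, the factor is $2p_i/|V_i|$ if $j$ is active and survives, and $p_i/|V_i|$ if $j$ is already retired.

Compare $K_j=k\le m$ with $K_j=m+1$. The factors agree in blocks up to $k$ and after $m+2$. Their ratio is $\frac12$ in blocks $k+2,\dots,m$. At most three blocks remain. Hence

$$P^\theta(K_j=k\mid h_i)\le2c_0^{-3}\,2^{k-m}\,P^\theta(K_j=m+1\mid h_i).$$

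Summing over $k\le m$ gives

$$P^\theta(K_j\ge m+1\mid h_i)\ge(1+4c_0^{-3})^{-1}=:2\varepsilon.\tag{10}$$

The events $\{K_1\ge0\},\{K_2\ge1\},\{K_1\ge2\},\dots$ therefore form a ladder with $\eta=0$. It begins with the certain event and ends at level $L$, with an agent who is still active. Lemma 1 gives $P^\theta(C^q_t(\theta))=0$ for $q=1/(1+\varepsilon)$.

*The speed.* Only active agents are uncertain of $\theta$. For $L\ge1$, (10) gives

$$P^\theta(K_i=L)\le P^\theta(K_i\ge L-1)\le\frac{P^\theta(K_1\ge L-1,\ K_2\ge L-1)}{2\varepsilon}=\frac{\lambda^{L-1}}{2\varepsilon}.$$

The speed is therefore at least $-\tau^{-1}\log\lambda>r$. ∎
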